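# The exact constant in training-conditional coverage under covariate shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighted conformal quantile of $m$ calibration scores becomes an $(\alpha,\delta)$-PAC prediction set when its level is inflated by $c\,\sigma_\alpha/\sqrt m+O(\alpha B/m)$, where $\sigma_\alpha^2$ is a variance proxy of the shift and $B$ bounds the likelihood ratio. We show that for every $\delta\ge0.05$ the best constant is exactly $c=\sqrt{\log(1/\delta)}$. At leading order this halves the calibration size required by Bernstein's inequality. It is nevertheless strictly larger than the Gaussian quantile, which is attainable if and only if $\delta\le\Phi(-2)$. The extremal shift has a subgroup that the calibration sample misses altogether. For $\alpha\le0.1$ and $\delta\ge0.05$, the same shift is extremal among all shifts of finite chi-squared divergence, which gives a sharp bound with no assumption on the supremum of the ratio. The upper bounds are explicit and hold in finite samples. They rest on a tail inequality for i.i.d. sums that is sharp in the central range, where the extremal laws are not close to Gaussian.

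## 1. Introduction

A conformal prediction set is usually calibrated on one sample and then used for a long time, so its user cares about the miscoverage given that sample. Under covariate shift, Pournaderi (2026a) showed that this miscoverage is at most $\alpha$ with probability $1-\delta$ if the weighted quantile is taken at level $1-\alpha+\gamma$, where

$$\gamma=c\,\frac{\sigma_\alpha}{\sqrt m}+O\Big(\frac{\alpha B}{m}\Big).\tag{1}$$

Write $L:=\log(1/\delta)$. Bernstein's inequality gives $c=\sqrt{2L}$, which is $2.45$ at $\delta=0.05$. Bentkus's inequality gives about $2.25$, and the normal approximation suggests $z_{1-\delta}=1.645$. For an unbounded ratio with second moment $K^2$, the same work bounds the coverage deficit by $K/\sqrt{m\delta}$. We determine how far these two bounds can be improved.

**A running example.** Let a subgroup with large scores form $1\%$ of the test population. Suppose it is so rare in the source that a large calibration sample contains on average $\lambda$ of its members. With probability $e^{-\lambda}$ the sample contains none, and the coverage then falls short by about $\sqrt\lambda\,\sigma_\alpha/\sqrt m$. Taking $\lambda$ just below $\log20$ shows that no constant below $1.731$ is valid at $\delta=0.05$. The substance of this paper is that no shift does worse.

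**Contributions.**

- **A sharp inequality in the central range (Section 3).** For i.i.d. summands bounded above, an excess of $z$ standard deviations plus a range term has probability at most $e^{-z^2}$ when $z^2\le3.05$. This is twice Bernstein's exponent and cannot be improved.
- **Unbounded ratios (Section 3).** For $\alpha\le0.1$, $\delta\ge0.05$ and $m\ge400$, the deficit is at most $(1-\alpha)K(\sqrt{L/m}+6/m)$ with probability $1-\delta$. At $\alpha=\delta=0.05$ the leading constant drops from $4.47$ to $1.64$.
- **Matching lower bounds (Section 4).** That constant is optimal for each such $\alpha$ and $\delta$. We also find the best $c$ in (1) for every $\delta$ outside $(0.0227,0.0474)$, and locate it to within $4\%$ inside that interval.

**Related work.** Training-conditional validity originates with Vovk (2012), weighted conformal prediction with Tibshirani et al. (2019), and PAC sets by rejection sampling with Park et al. (2022). The lower bounds of Pournaderi (2026a) and Isaev et al. (2026) concern rates. Pournaderi (2026b) proves that Gaussian inflations are asymptotically exact for a *fixed* shift, with Berry–Esseen bounds for bounded ratios. Gaussian approximation arguments, including those of Austern and Mackey (2022), pay for the two-sided range of the summands, which here is $B$ rather than $\alpha B$.

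The closest inequalities that use only a variance and a one-sided range are those of Bentkus (2004) and Pinelis (2016). They compare generalized moments, and give binomial or normal tails multiplied by $e^2/2$. Recent sharp results under a mean constraint (Fu et al., 2026) do not use the variance. Efficient intervals for bounded means (Ming et al., 2026) adapt to the observed values, so they lead to procedures outside the class (1).

Our proof starts from the Lagrange conditions for an extremal i.i.d. law, as used by Meester (2008) for a problem that goes back to Hoeffding and Shrikhande (1955). Differentiating a tail probability along an exponential tilt is a form of the Margulis–Russo formula. The signed-root transformation in Appendix B follows the idea of Alfers and Dinges (1984).

## 2. Setting

The score function is fixed. The $m$ calibration points are i.i.d. from $P$, and the test point has law $Q\ll P$, with the same conditional law of the response given the covariate. Write $v=dQ/dP$, and let $v_i$ and $S_i$ be the calibration weights and scores. Put

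$$\widehat\tau(\beta):=\inf\Big\{t:\ \frac{\sum_iv_i\mathbf 1\{S_i\le t\}}{\sum_iv_i}\ge\beta\Big\},\qquad P_e(\tau):=Q(S>\tau),$$

with $\widehat\tau(\beta)=+\infty$ if $\beta\ge1$ or all weights vanish. An inflation $\gamma$ is *PAC* if $\mathbb P\big(P_e(\widehat\tau(1-\alpha+\gamma))>\alpha\big)\le\delta$. The threshold of Tibshirani et al. (2019) is at least $\widehat\tau$ at every level below one, so our upper bounds apply to their set too.

Throughout, $0<\alpha\le1/2$. The functionals of Pournaderi (2026a) are

$$K^2:=\mathbb E_Pv^2,\qquad \Lambda(\alpha):=\sup\{\mathbb E_Q[vh]:0\le h\le1,\ \mathbb E_Qh\le\alpha\},$$

$$\sigma_\alpha^2:=\alpha^2K^2+(1-2\alpha)\Lambda(\alpha).$$

Call $c>0$ *attainable* at $\delta$ if there is a constant $C\ge0$ such that $c\,\sigma_\alpha/\sqrt m+C\alpha B/m$ is PAC for all $\alpha$, all $m$, all $B$, all shifts with $v\le B$ and all score distributions. Let $c^\star(\delta)$ be the infimum of the attainable constants.

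For real $k\ge0$, let $G_k$ be a gamma variable with shape $k+1$ and unit scale. For $z>0$ define

$$f_k(z):=\mathbb P(G_k\ge\lambda)\quad\text{where }\lambda>k,\ \lambda-k=z\sqrt\lambda,\qquad\qquad \Psi(z):=\sup_{k\ge0}f_k(z).$$

For integer $k$, $f_k(z)=\mathbb P(\mathrm{Poisson}(\lambda)\le k)$. In particular $f_0(z)=e^{-z^2}$. As $k\to\infty$, $f_k(z)$ tends to the normal tail $\bar\Phi(z)$. The corresponding quantiles are

$$c_k(\delta):=\frac{\lambda_k-k}{\sqrt{\lambda_k}},\qquad\text{where }\mathbb P(G_k\ge\lambda_k)=\delta,$$

so that $c_0(\delta)=\sqrt L$ and $c_k(\delta)\to z_{1-\delta}$.

## 3. Training-conditional bounds without Markov's inequality

**Reduction to one sum.** We use the quantile-crossing argument of Pournaderi (2026a). Let $0<a<a'<1$, and let $q$ be the lower $(1-a')$-quantile of $S$ under $Q$. If $P_e(\widehat\tau(1-a))>a'$, then $\widehat\tau(1-a)<q$, and so $\sum_iv_i(a-\mathbf 1\{S_i\ge q\})\ge0$.

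Since $Q(S\ge q)\ge a'$, multiplying these indicators by independent Bernoulli variables gives indicators $I_i$ with $\mathbb E[v_iI_i]=a'$. This can only increase the sum. Hence

$$\mathbb P\big(P_e(\widehat\tau(1-a))>a'\big)\le\mathbb P\Big(\sum_{i=1}^mU_i\ge0\Big),\qquad U_i:=v_i(a-I_i),\quad \mathbb EU_i=a-a'.\tag{2}$$

**Why the exponent doubles.** The usual bounds on (2) replace the indicator of the tail by a convex function. We work instead with a law that maximizes the tail probability itself. For such a law, the conditional tail probability given one summand is a quadratic function of that summand. This controls the derivative of the tail probability along an exponential tilt. The probability runs from zero to one along the tilt, so the unknown multiplier of the quadratic cancels from the odds.

**Theorem 1.** *Let $b,\sigma>0$, and let $W_1,\dots,W_n$ be i.i.d. with $\mathbb EW_i=0$, $W_i\le b$ and $\operatorname{Var}W_i\le\sigma^2$. Put $T_n:=\sum_iW_i$. Then*

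$$\mathbb P\big(T_n\ge z\sigma\sqrt n+(1+z^2)b\big)\le\Psi(z)\qquad(z\ge\sqrt2),\tag{3}$$

$$\mathbb P\big(T_n\ge\sigma\sqrt{nz^2+12}+3b\big)\le e^{-z^2}\qquad(0<z<\sqrt2).\tag{4}$$

**Lemma 2.**

*(i) $\Psi(z)=e^{-z^2}$ for $1\le z^2\le3.05$, and $\Psi(z)\le e^{-(z^2+3.05)/2}$ for $z^2\ge3.05$. The function $e^{z^2}\Psi(z)$ is nondecreasing for $z\ge1$.*

*(ii) $\Psi(z)=\bar\Phi(z)$ for $z\ge2$.*

*(iii) If $0<z<2$, then $f_k(z)>\bar\Phi(z)$ for all large $k$. Every sufficiently large integer $k$ satisfies $f_k(z)=\Psi(z)$ for some $z\in(\sqrt2,2)$.*

The proofs are in Appendices A and B.

**Remark 3 (Comparison with Bentkus's inequality).** Take the centred law with values $z\sigma/\sqrt n$ and $-\sigma\sqrt n/z$. It has variance $\sigma^2$, and $\mathbb P(T_n\ge z\sigma\sqrt n)=(1+z^2/n)^{-n}$. So for fixed $b$, $\sigma$ and $z^2\le3.05$, the worst-case value of this probability tends to exactly $e^{-z^2}$. Bentkus's binomial benchmark tends to $\bar\Phi(z)$. The true factor is therefore $1.20$ at $z^2=\log20$, in place of $e^2/2=3.69$. At $z=0.6$ it is $2.54$.

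Define $\bar c(\delta):=\sqrt L$ for $\delta\ge e^{-2}$, and $\bar c(\delta):=\sup_{k\ge0}c_k(\delta)$ otherwise. By Lemma 2,

$$\bar c(\delta)=\sqrt L\quad\text{for }\delta\ge e^{-3.05},\qquad\qquad \bar c(\delta)=z_{1-\delta}\quad\text{for }\delta\le\bar\Phi(2).$$

**Corollary 4 (PAC calibration).** *Assume $v\le B$. Let $z:=\bar c(\delta)$. Put $\kappa:=1+z^2$ if $z^2\ge2$, and $\kappa:=3+6/z^2$ otherwise. Every $\gamma>0$ with*

$$\gamma\ \ge\ z\sqrt{\frac{\sigma_\alpha^2+2\gamma\Lambda(\alpha)}m}+\frac{\kappa\alpha B}m\tag{5}$$

*is PAC. One solution is $\gamma=z\sigma_\alpha/\sqrt m+2\big(\kappa\alpha B+z^2\Lambda(\alpha)\big)/m$. In particular, $\bar c(\delta)$ is attainable.*

The running example of Pournaderi (2026a) has $B=21$, $\Lambda(\alpha)=0.26$ and $\sigma_\alpha^2=0.24$. At $\alpha=\delta=0.05$ and $m=20000$, condition (5) allows $\gamma=0.00625$, against $0.00861$ for the Bernstein inflation. This saves $27\%$, whereas the savings reported there for Bentkus's inequality are $9$–$12\%$.

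The supremum $B$ can be removed altogether. A covered point enters (2) with the small coefficient $a$, so the positive summands carry little variance. Conditioning on the large ones then costs nothing at leading order.

**Theorem 5 (Unbounded ratios).** *Assume only $K<\infty$. For $\alpha\le0.1$, $\delta\ge e^{-3}$ and $m\ge400$,*

$$\mathbb P\bigg(P_e(\widehat\tau(1-\alpha))>\alpha+(1-\alpha)K\Big(\sqrt{\frac Lm}+\frac6m\Big)\bigg)\le\delta .$$

Both results are proved in Appendix C.

## 4. Lower bounds and sharpness

The lower bounds use a binary covariate that marks a rare subgroup. The constant $c_k(\delta)$ arises from the event that at most $k$ of its members are observed.

**Theorem 6.** *Let $\delta\in(0,1)$.*

*(i) $c^\star(\delta)\ge c_k(\delta)$ for every integer $k\ge0$.*

*(ii) Fix $\alpha$ and $c>0$. Suppose that $\mathbb P\big(P_e(\widehat\tau(1-\alpha))>\alpha+cK/\sqrt m\big)\le\delta$ for all $m\ge m_0$, all shifts and all score distributions. Then*

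$$c\ge\max\Big\{(1-\alpha)\sqrt L,\ \alpha\frac{1-\ell}{\sqrt\ell}\Big\},\qquad \ell:=\log\frac1{1-\delta}.$$

The proof is in Appendix D. The first term in (ii) matches Theorem 5. The second is asymptotic to $\alpha/\sqrt\delta$ as $\delta\to0$. Thus Theorem 5 needs some restriction on $\delta$, and the order $\delta^{-1/2}$ in the earlier bound is correct for very small $\delta$.

**Corollary 7 (The best constant).**

$$c^\star(\delta)=\sqrt{\log(1/\delta)}\qquad\text{for }\delta\ge e^{-3.05}=0.0473\ldots,$$

$$c^\star(\delta)=z_{1-\delta}\qquad\text{if and only if }\delta\le\bar\Phi(2)=0.0227\ldots.$$

*Between these two levels,*

$$\sqrt L\ \le\ \sup_{k=0,1,2,\dots}c_k(\delta)\ \le\ c^\star(\delta)\ \le\ \sup_{k\in[0,\infty)}c_k(\delta)\ \le\ \sqrt{L+0.22}.\tag{6}$$

*For every sufficiently large integer $k$ there is a $\delta$ with $c^\star(\delta)=c_k(\delta)$.*

*Proof.* Combine Corollary 4, Theorem 6(i) and Lemma 2. Part (iii) of the lemma gives the "only if" statement and the final assertion. The last inequality in (6) follows from $e^{z^2}\Psi(z)\le e^4\bar\Phi(2)<e^{0.22}$ for $1\le z\le2$. ∎

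| $\delta$ | Bernstein, $\sqrt{2L}$ | best possible, $c^\star(\delta)$ | Gaussian, $z_{1-\delta}$ |
|---|---|---|---|
| 0.10 | 2.146 | 1.517 | 1.282 |
| 0.05 | 2.448 | 1.731 | 1.645 |
| 0.01 | 3.035 | 2.326 | 2.326 |

**Remark 8 (Scope).** The shifts in Theorem 6 depend on $m$, as they may when a guarantee is claimed for all shifts at each sample size. So there is no conflict with the central limit theorem for a fixed shift.

Clipping does not avoid the bound $\sqrt L$ on the total inflation. When the subgroup is absent, all observed weights are equal whatever the clip level. Procedures that choose their level from the observed scores are not covered.

## 5. Discussion

**What the results enable.** Corollary 4 keeps the deterministic procedure of Pournaderi (2026a) and its inputs, and changes only the inflation. At leading order, that work prefers the weighted quantile to unclipped rejection sampling when $\sigma_\alpha^2/(\alpha(1-\alpha)B)$ is below $z_{1-\delta}^2/(2L)$. The threshold now becomes $z_{1-\delta}^2/c^\star(\delta)^2$. It rises from $0.45$ to $0.90$ at $\delta=0.05$, and from $0.59$ to $1$ at $\delta=0.01$. No certificate of the form (1) can raise it further.

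**Open questions.** We have not determined $c^\star$ on the whole interval $(\bar\Phi(2),e^{-3.05})$. We conjecture that the supremum over integers in (6) is its exact value. The lower-order terms and the range of $(\alpha,\delta)$ in Theorem 5 have not been optimized.

## Appendix A. Proof of Theorem 1

Steps 1–4 prove (3).

*Step 1 (an extremal law).* Put $N:=n-1$ and $Y_i:=b-W_i\ge0$. For a law on $[0,\infty)$ define

$$J:=(N-z^2)\,\mathbb EY-z\sqrt N\operatorname{sd}(Y).$$

The event in (3) is $\{\sum_iY_i\le t_0\}$, where $t_0:=(N-z^2)b-z\sigma\sqrt n<J$. It is empty if $t_0<0$. Otherwise $N>z^2$, and we fix $t\in(t_0,J)$, so $t>0$.

Round $Y$ down to a finite grid, fine and long enough that $J\ge t$ still holds. By compactness, some law on this grid maximizes $\mathbb P(\sum_iY_i\le t)$ subject to $J\ge t$. It suffices to bound the maximum $\Pi_0$, which we may assume positive. Since $n\mathbb EY>t$, we have $\Pi_0<1$, and the maximizer is nondegenerate.

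From now on, $b$ and $\sigma$ denote the mean and standard deviation of the maximizer, and $W:=b-Y$. Then

$$\Pi_0=\mathbb P(T_n\ge b+u),\qquad u:=Nb-t\ge z\sigma\sqrt N+z^2b.\tag{7}$$

Let $x_-<0<x_+\le b$ be the extreme support points of $W$. From $b+u\le nx_+$ and $u<Nb$ we get $0<u/N<x_+$.

Let $\phi(x):=\mathbb P(T_N+x\ge b+u)$. This function is nondecreasing. It is nonconstant on the support of $W$, because

$$n\operatorname{Cov}(W,\phi(W))=\operatorname{Cov}(T_n,\mathbf 1\{T_n\ge b+u\})>0.$$

Up to additive constants, the derivatives of the objective and of $J$ with respect to the mass of $W$ at $x$ are $n\phi(x)$ and $-(N-z^2)x-z\sqrt Nx^2/(2\sigma)$. If the support has at least three points, the latter is nonconstant on it. The Lagrange conditions then give, on the support,

$$\phi(x)=\text{const}+\ell\,(x^2+ax),\qquad \ell>0,\qquad a:=\frac{2\sigma(N-z^2)}{z\sqrt N}\le u.\tag{8}$$

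The last inequality uses $z^2\ge2$. If the support has two points, $\phi$ has this form for any sufficiently large $a$, and we will not need $a\le u$.

*Step 2 (tilting).* Let $\mathbb P_s$ tilt each summand by $e^{sW}/\mathbb Ee^{sW}$, and put $\Pi(s):=\mathbb P_s(T_n\ge b+u)$. Then $\Pi(-\infty)=0$, $\Pi(0)=\Pi_0$ and $\Pi(\infty)=1$. By symmetry,

$$\Pi'(s)=n\,\mathbb E\bigg[\frac{e^{sT_N}}{(\mathbb Ee^{sW})^N}\,C_s(T_N)\bigg],\qquad C_s(r):=\operatorname{Cov}_s\big(W,\mathbf 1\{r+W\ge b+u\}\big).$$

The function $C_s$ is nonnegative, and it vanishes for $r<u$ because $W\le b$. Define

$$w:=\frac{e^{su}}{(\mathbb Ee^{sW})^N},\qquad H:=\mathbb E_s[W^2+aW].$$

By (8), $\mathbb EC_s(T_N)=\operatorname{Cov}_s(W,\phi(W))=\ell\,dH/ds>0$. Hence $\Pi'(s)\ge n\ell w\,dH/ds$ for $s\ge0$, and the reverse inequality holds for $s\le0$. Integrating over the two half-lines gives

$$\frac{\Pi_0}{1-\Pi_0}\le\frac{Z_-}{Z_+},\qquad Z_-:=\int_{s<0}w\,dH,\qquad Z_+:=\int_{s>0}w\,dH.\tag{9}$$

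*Step 3 (comparison with a chord).* Use $y:=\mathbb E_sW\in(x_-,x_+)$ as the parameter; primes now denote derivatives in $y$. Put $M(y):=\mathbb E_sW^2$ and $V:=M-y^2$. Then $dy/ds=V$, so

$$w'/w=(u-Ny)/V,\qquad w(0)=1,\qquad H=M+ay.$$

The function $M$ is convex; this is Pearson's inequality between skewness and kurtosis. To see it, let $E$ be the residual of the linear regression of $W^2$ on $(1,W)$ under $\mathbb P_s$. Differentiating $s'\mapsto\mathbb E_{s'}E$ twice at $s'=s$ gives

$$M''V^2=\mathbb E_s[E(W-y)^2]=\mathbb E_sE^2\ge0.$$

Let $M_*$ be the affine function that agrees with $M$ at $0$ and $u/N$. Then $\Delta:=M-M_*$ is nonpositive on $[0,u/N]$ and nonnegative elsewhere. Write

$$V_*:=M_*-y^2=(y+h_-)(h_+-y),\qquad h_\pm>0,\qquad h_-h_+=\sigma^2.$$

Since $V_*(u/N)>0$, we have $u/N<h_+$. At both ends of the range, $V_*\le V\to0$, so $x_-\le-h_-$ and $h_+\le x_+\le b$. Also $H'=g+\Delta'$, where $g:=a+h_+-h_-$. The constant $g$ is the slope of a chord of $H$, so it is positive.

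On $[-h_-,h_+]$ put

$$w_*(y):=\Big(1+\frac y{h_-}\Big)^j\Big(1-\frac y{h_+}\Big)^{N-j},\qquad j:=\frac{u+Nh_-}{h_-+h_+}\in(0,N).$$

Then $w_*'/w_*=(u-Ny)/V_*$. We claim that

$$Z_+\ge g\int_0^{h_+}w_*\,dy,\qquad\qquad Z_-\le g\int_{-h_-}^0w_*\,dy.\tag{10}$$

For a two-point law, $\Delta\equiv0$ and both are equalities. So assume $a\le u$.

On $[0,h_+)$ we have $(u-Ny)\Delta\le0$. Therefore $w\ge w_*$ and $\Delta w_*'\le0$ there. Since $H$ is increasing and $\Delta(0)=w_*(h_+)=0$,

$$Z_+\ge\int_0^{h_+}w_*H'=g\int_0^{h_+}w_*-\int_0^{h_+}\Delta w_*'\ge g\int_0^{h_+}w_*.$$

On $(-h_-,0]$ we have $(w_*V_*)'=w_*(u-Ny+h_+-h_--2y)\ge gw_*$. Hence

$$R(y):=\frac g{w_*(y)}\int_{-h_-}^yw_*\quad\text{satisfies}\quad0\le R\le V_*.$$

As $\Delta\ge0$ on this interval,

$$\big(w(R+\Delta)\big)'=w\bigg[H'+(u-Ny)\Big(\frac{R+\Delta}{V_*+\Delta}-\frac R{V_*}\Big)\bigg]\ge wH'.$$

On $(x_-,-h_-)$, if this interval is nonempty,

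$$(wV)'=w(H'+u-a-Ny-2y)\ge wH'.$$

The functions $wV$ and $w(R+\Delta)$ are nonnegative and agree where the two intervals meet. Integration gives $Z_-\le R(0)$, which completes (10).

Put $p:=h_-/(h_-+h_+)$, $q:=1-p$ and $k:=N-j>0$. By (9) and (10),

$$\frac{\Pi_0}{1-\Pi_0}\le\frac{\int_0^p\pi^j(1-\pi)^k\,d\pi}{\int_p^1\pi^j(1-\pi)^k\,d\pi}.\tag{11}$$

Let $d:=j-Np=jq-kp=u/(h_-+h_+)$. By (7) and $h_+\le b$, we have $d\ge z\sqrt{Npq}+z^2q$. Consequently

$$d^2\ge z^2(Npq+qd)=z^2jq.\tag{12}$$

*Step 4 (from beta to gamma).* Substitute $\pi=p(1-x)$ in the numerator of (11) and $\pi=p/(1+x)$ in the denominator. The second Jacobian is at least $p$. So the ratio is at most $\int_0^1\omega\big/\int_{-q}^0\omega$, where

$$\omega(x):=\begin{cases}(1-x)^j(1+px/q)^k,&0\le x<1,\\ (1+x)^{-N}(1+x/q)^k,&-q<x<0.\end{cases}$$

Let $\theta:=1+q-d/j>1$. For $0<x<1$,

$$-\frac{\omega'}\omega=\frac{d+Npx}{(1-x)(q+px)}\ge\frac{(d+Npx)(1+x)}{q+\theta x}\ge\frac{d+jx}{q+\theta x}.$$

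For $-q/\theta<x<0$, the identity $(1+x)(q+x)=q+\theta x+x(d+jx)/j$ gives

$$-\frac{\omega'}\omega=\frac{d+jx}{(1+x)(q+x)}\ge\frac{d+jx}{q+\theta x}.$$

Let $\omega_*$ solve $-\omega_*'/\omega_*=(d+jx)/(q+\theta x)$ on $(-q/\theta,\infty)$, with $\omega_*(0)=1$. Then $\omega\le\omega_*$ to the right of zero, and $\omega\ge\omega_*$ to the left.

In the variable $y=j(q+\theta x)/\theta^2$, the function $\omega_*$ is proportional to $y^{k'}e^{-y}$, where

$$k':=\frac{jq-d\theta}{\theta^2}=\frac{j(1-d/j)(q-d/j)}{\theta^2}>0.$$

The point $x=0$ corresponds to $\lambda=jq/\theta^2$. By (12), $(\lambda-k')/\sqrt\lambda=d/\sqrt{jq}\ge z$. Thus $\Pi_0\le f_{k'}(z)\le\Psi(z)$.

*Step 5 (proof of (4)).* Return to the original $W$, $b$ and $\sigma$. The event is empty for $n\le3$, so let $n\ge4$. Put $\lambda:=2-z^2$ and $1-\varepsilon:=e^{-\lambda/n}$.

For $d>0$, independently let $W_i'$ equal $W_i+d$ with probability $1-\varepsilon$, and $-d(1-\varepsilon)/\varepsilon$ otherwise. These variables are centred and at most $b+d$, with variance at most $\sigma^2+nd^2/\lambda$. Apply (3) to them at $\sqrt2$, and keep only the event that every summand takes the first alternative. By Lemma 2(i),

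$$e^{-\lambda}\,\mathbb P\Big(T_n\ge\sqrt{2n\sigma^2+2n^2d^2/\lambda}-(n-3)d+3b\Big)\le e^{-2}.$$

The minimum of the threshold over $d>0$ is

$$\sigma\sqrt{2n-\lambda(n-3)^2/n}+3b\ \le\ \sigma\sqrt{nz^2+12}+3b.\qquad∎$$

## Appendix B. Proof of Lemma 2

*Step 1 (the hazard).* Write $\zeta:=z^2$, $D:=\lambda-k$ and $\rho:=k/\lambda$, and let $g$ be the density of $G_k$. Let $1+\xi$ and $m_2$ be the first two moments of $G_k-\lambda$ given $G_k\ge\lambda$. Integrating $(yg)'$ and $((y-\lambda)yg)'$ over $[\lambda,\infty)$ gives

$$\lambda g(\lambda)/f_k=D+\xi,\qquad m_2+(D-2)(1+\xi)=\lambda.$$

A log-concave density has decreasing mean residual life, so $m_2\le2(1+\xi)^2$. Also $D/\lambda\le-g'/g\le1$ on $[\lambda,\infty)$. Therefore

$$2\xi^2+(D+2)\xi\ge k,\qquad 0\le\xi\le k/D.\tag{13}$$

For fixed $k$, $d\zeta/d\lambda=1-\rho^2$. Since $\xi/D\le\rho/\zeta$, we obtain for $\zeta\ge1$

$$\partial_\zeta\log f_k=-\frac{1+\xi/D}{1+\rho}\in\Big[-1,\ -\frac1{1+\rho}\Big].$$

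So $\log f_k+\zeta$ is nondecreasing in $\zeta$, with slope at most $\min(\rho,1/2)$. Moreover, $\rho$ is nonincreasing in $\zeta$. Since $f_0=e^{-\zeta}$, part (i) follows once we prove

$$\log f_k\le-3-\rho/20\qquad\text{at }\zeta=3.\tag{14}$$

*Step 2 (proof of (14)).* At $\zeta=3$ we have

$$\lambda=\frac3{(1-\rho)^2},\qquad D=\frac3{1-\rho},\qquad k=\frac{3\rho}{(1-\rho)^2}.$$

The quadratic in (13), evaluated at $D\rho/5$, equals $k(1-4\rho/25)\le k$. Hence $\xi\ge D\rho/5$, and

$$\log f_k\le F:=k\log\lambda-\lambda-\log\Gamma(k+1)-\log(1-\rho)-\log(1+\rho/5).$$

At $\rho=0$, $F=-3$. With $\psi$ the digamma function,

$$\frac{dF}{dk}=\log\lambda-\psi(k+1)-\frac{2(1-\rho)}{1+\rho}+\frac{2(1-\rho)^2(2+\rho)}{3(1+\rho)(5+\rho)}.$$

The standard bound $\psi(x)\ge\log(x-\frac12)$, applied at $x=k+2$, gives

$$\log\lambda-\psi(k+1)\le\log\frac2{1+\rho^2}+\frac{(1-\rho)^2}{1+\rho+\rho^2}.$$

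Bound the logarithm by $\log\frac{1+x}{1-x}\le2x+\frac{2x^3}{3(1-x^2)}$ with $x=\frac{1-\rho^2}{3+\rho^2}$. Multiplying by $dk/d\rho=3(1+\rho)/(1-\rho)^3$ then yields

$$\frac{dF}{d\rho}\le\frac{1+2\rho}{1+\rho+\rho^2}+\frac{(1+\rho)^4}{4(1+\rho^2)(3+\rho^2)}-\frac{3(1+\rho)}{3+\rho^2}-\frac1{5+\rho}.$$

Using $5+\rho\le6$, the right side is at most

$$-\frac1{20}-\frac{6-54\rho+184\rho^2-122\rho^3+170\rho^4-8\rho^5-8\rho^6}{60(1+\rho+\rho^2)(1+\rho^2)(3+\rho^2)}.$$

On $[0,1]$ the numerator is at least $(6-54\rho+125\rho^2)+\rho^2(59-122\rho+154\rho^2)$. Both quadratics have negative discriminant. This proves (14).

*Step 3 (part (ii)).* Put $\beta:=k+2/3$. For $y\ge\beta$ define $r(y)\ge0$ by $r^2=2\big(y-\beta-\beta\log(y/\beta)\big)$. Then

$$r^2\le(y-\beta)^2\beta^{-1/3}y^{-2/3}.$$

Indeed, both sides vanish at $\beta$, and the comparison of their derivatives is the inequality $\beta^{1/3}y^{2/3}\le(\beta+2y)/3$. Since $dy=ry\,dr/(y-\beta)$, it follows that for $z\ge2$,

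$$f_k(z)\le e^{-\epsilon}\,\bar\Phi(r(\lambda)),\qquad \epsilon:=\log\frac{\Gamma(\beta+1/3)}{\sqrt{2\pi}\,\beta^{\beta-1/6}e^{-\beta}}.$$

The shifted Binet formula, which is checked by differentiating twice in $\beta$, reads

$$\epsilon=\int_0^\infty\Big(\frac{e^{t/6}\,t/2}{\sinh(t/2)}-1-\frac t6\Big)\frac{e^{-\beta t}}{t^2}\,dt.$$

From $\sinh x\le xe^{x^2/6}$ and $e^x\ge1+x$ we get $\epsilon\ge-1/(24\beta)$.

For $u\ge0$, put $R:=\sqrt{\beta+u^2/12}$ and $y(u):=(R+u/2)^2$. Since $\sqrt\lambda=z/2+\sqrt{k+z^2/4}$, we have $\lambda\ge y(z)$ when $z\ge2$. Direct differentiation gives

$$\frac d{du}\,r(y(u))^2=2u+\frac{u^3}{9R(R+u/2)}.$$

For $u\le2$ we have $R(R+u/2)\le3\beta$, because $\beta\ge2/3$. Hence $r(\lambda)^2\ge z^2+4/(27\beta)$. As $e^{r^2/2}\bar\Phi(r)$ is decreasing,

$$f_k(z)\le\bar\Phi(z)\exp\Big(-\frac7{216\beta}\Big)\qquad(z\ge2).\tag{15}$$

Together with $f_k\to\bar\Phi$, this proves (ii).

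*Step 4 (part (iii)).* Put $h:=\lambda^{-1/2}\in(0,1/z]$ and substitute $y=\lambda e^{-sh}$ in the gamma integral. Then $f_k(z)=f(h,z)$, where $f(h,z)$ is the mass of $\{s<0\}$ under the density proportional to

$$\exp\big(s(z-h)-A_h(s)\big),\qquad A_h(s):=s^2\int_0^1(1-x)e^{-shx}\,dx.$$

For $0\le h\le1/4$ we have $A_h(s)\ge s^2/2$ for $s<0$ and $A_h(s)\ge4s-16$ for $s>0$. Also $|\partial_h^iA_h|\le|s|^iA_h$. By dominated convergence, $f$ is smooth up to $h=0$ for $0<z\le2$, and $f(0,z)=\bar\Phi(z)$. With $s\sim N(z,1)$ and $\varphi$ the normal density,

$$\partial_hf(0,z)=\operatorname{Cov}\big(s^3/6-s,\ \mathbf 1\{s<0\}\big)=\varphi(z)\,\frac{4-z^2}6.$$

This proves the first assertion of (iii).

By (15) and $\beta\le h^{-2}$, the only maximizer of $f(\cdot,2)$ is $h=0$, and $\partial_h^2f(0,2)<0$. So for $z$ slightly below $2$, all maximizers lie in an interval near zero on which $f(\cdot,z)$ is strictly concave. The maximizer is therefore unique and continuous in $z$. It is positive, and it tends to zero as $z\uparrow2$. The corresponding $k=h^{-2}-z/h$ thus passes through every large integer. ∎

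## Appendix C. Proofs of Corollary 4 and Theorem 5

*Proof of Corollary 4.* We first check that, in the setting of Theorem 1,

$$\mathbb P(T_n\ge z\sigma\sqrt n+\kappa b)\le\delta.\tag{16}$$

For $z^2\ge2$ this is (3), since $\Psi(\bar c(\delta))\le\delta$. For $z^2<2$ the event is empty unless $z\sigma\le b\sqrt n$. In that case $\sigma\sqrt{nz^2+12}\le z\sigma\sqrt n+6b/z^2$, and (4) applies.

We may assume $\gamma<\alpha$. Use (2) with $a=\alpha-\gamma$ and $a'=\alpha$. The centred summands satisfy $U_i+\gamma\le aB+\gamma\le\alpha B$, and

$$\operatorname{Var}U_i\le a^2K^2+(1-2a)\,\mathbb E[v_i^2I_i]\le\sigma_\alpha^2+2\gamma\Lambda(\alpha).$$

So (5) and (16) give the guarantee.

For the explicit solution, put $A:=z\sigma_\alpha/\sqrt m$, $r:=\kappa\alpha B/m$ and $s:=z^2\Lambda(\alpha)/m$. Then $\gamma=A+2r+2s$ satisfies $(\gamma-r)^2\ge A^2+2s\gamma$, which is (5). Attainability follows because $\Lambda(\alpha)\le\alpha B$ and a larger inflation remains PAC. ∎

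*Proof of Theorem 5.* Put $\eta:=\sqrt{L/m}+6/m\le1/9$. Use (2) with $a=\alpha$ and $a'=\alpha+(1-\alpha)K\eta$; there is nothing to prove if $a'\ge1$. Divide the summands by $(1-\alpha)K$. Since $9\alpha\le1-\alpha$, the rescaled summands satisfy

$$\mathbb EU=-\eta,\qquad \mathbb EU_-^2+81\,\mathbb EU_+^2\le1.$$

*Step 1 (conditioning on the large summands).* Call a summand large if it exceeds $1/2$. Put

$$p:=\mathbb P(U>\tfrac12)\le\tfrac4{81},\qquad \omega:=81\,\mathbb E[U^2;U>\tfrac12]\le1.$$

Let $\mu$ and $s^2$ be the mean and variance of $U$ given $U\le1/2$. Since $\mathbb E[U;U>\frac12]\le\frac2{81}$,

$$\eta\le-\mu\le\tfrac17,\qquad (1-p)s^2\le1-\omega.$$

The conditional one-sided range $b:=\frac12-\mu$ is at most $\frac9{14}$. So $7b\le6$ and $3b+\sqrt{12}\,s\le6$.

Condition on the positions and values of the large summands, and let $n$ be the number of the others. Define

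$$R:=\sum_{\text{large}}U_i+n\mu+m\eta,\qquad \Theta:=L-\frac{Lns^2}m-2\sqrt{\frac Lm}\,R,$$

so that $\mathbb ER=0$. The event $\sum_iU_i\ge0$ says that the centred sum of the other $n$ summands is at least $y+6$, where $y:=\sqrt{Lm}-R$.

Suppose that $z^2:=L+\min(\Theta,3)\le6$ is positive. Then

$$2\sqrt{L/m}\;y\ \ge\ z^2+Lns^2/m,\qquad\text{so}\qquad y\ge zs\sqrt n.$$

Theorem 1 therefore applies at this $z$; if $ns^2=0$, the event is empty. By Lemma 2(i) and $L\le3$, the conditional probability is in all cases at most $e^{-L}h(\Theta)$, where

$$h(t):=\begin{cases}e^{\min(-t,3)},&t\le0.05,\\ e^{-(\min(t,3)+0.05)/2},&t>0.05.\end{cases}$$

It remains to show that $\mathbb Eh(\Theta)\le1$.

*Step 2 (mean and variance).* The mean is $\tau:=\mathbb E\Theta=L\big(1-(1-p)s^2\big)\in[L\omega,3]$. Up to an additive constant,

$$\Theta=-2\sqrt{L/m}\ \sum_{\text{large}}\Big(U_i-\mu-\tfrac12s^2\sqrt{L/m}\Big).$$

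Since $\frac12s^2\sqrt{L/m}\le\eta\le-\mu\le\frac17$, each term of the sum lies in $[0,\frac97U_i]$. Hence

$$\operatorname{Var}\Theta\le4L\omega/49\le4\tau/49.$$

*Step 3 (two quadratic majorants).* For $t\le0.05$ we have $h(t)\le1-t+2t^2$, because $(e^x-1-x)/x^2$ is increasing and below $2$ at $x=3$. For $0.05<t\le3$,

$$h(t)\le1-t+\tfrac12(t-0.05)+\tfrac12t^2\le1-t+3t^2.$$

So $h(t)\le1-t+3t^2$ for every $t$. If $\tau\le1/4$, this gives

$$\mathbb Eh(\Theta)\le1-\tau\big(1-\tfrac34-\tfrac{12}{49}\big)\le1.$$

If $1/4\le\tau\le3$, we use instead $h(t)\le1-t/4+3(t-\tau)^2$, which is checked in three ranges.

- For $t\le0$, it follows from $h(t)\le1-t+2t^2$, since $|t|$ and $t^2$ are both at most $(t-\tau)^2$.
- For $0\le t\le3$, we have $h(t)\le e^{-t/2}\le1-t/4$.
- For $t>3$, the right side is at least $\frac14-\frac1{192}>e^{-3/2}$.

Thus $\mathbb Eh(\Theta)\le1-\tau/4+12\tau/49\le1$. ∎

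## Appendix D. Proof of Theorem 6

*Step 1 (the shift).* Fix $\lambda>0$ and $\varepsilon\in(0,\alpha)$. Let $X\in\{0,1\}$, with $P(X=1)=\lambda/m$ and $Q(X=1)=\varepsilon$. For large $m$ we take $B=v(1)=m\varepsilon/\lambda$, while $v(0)\to1-\varepsilon$. Both $K^2/m$ and $\Lambda(\alpha)/m$ tend to $\varepsilon^2/\lambda$, so

$$\frac K{\sqrt m}\to\frac\varepsilon{\sqrt\lambda},\qquad \frac{\sigma_\alpha}{\sqrt m}\to\frac{(1-\alpha)\varepsilon}{\sqrt\lambda},\qquad \frac{\alpha B}m=\frac{\alpha\varepsilon}\lambda.$$

The number $N_m$ of calibration points with $X=1$ converges in law to Poisson$(\lambda)$.

*Step 2 (a subgroup with large scores).* Let $S=X+\xi$, where $\xi$ is uniform on $(0,1)$ and independent of $X$. Given $N_m=i$, the weighted empirical distribution function at $t\in[0,1]$ converges in probability to

$$\frac{(1-\varepsilon)t}{1-\varepsilon+i\varepsilon/\lambda}.$$

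The true coverage at $t$ is $(1-\varepsilon)t$. So at levels $\beta_m\to\beta$, the coverage converges in probability to

$$\beta\,(1-\varepsilon+i\varepsilon/\lambda),\tag{17}$$

provided this number is below $1-\varepsilon$.

For (i), let $0<c<c_k(\delta)$ and $C\ge0$. Choose $\lambda\in(k,\lambda_k)$ with $c<(\lambda-k)/\sqrt\lambda$, and put $x:=\varepsilon(1-k/\lambda)$. For small enough $\alpha$, the inflation $c\,\sigma_\alpha/\sqrt m+C\alpha B/m$ has a limit of at most $(1-\alpha)x$. For every $i\le k$, the limit (17) is then at most

$$(1-\alpha)(1+x)(1-x)<1-\alpha.$$

The lower limit of the failure probability is therefore at least $\mathbb P(\mathrm{Poisson}(\lambda)\le k)>\delta$. So $c$ is not attainable.

For the first term in (ii), take $\lambda<L$, $\beta=1-\alpha$ and $i=0$. With limiting probability $e^{-\lambda}>\delta$, the deficit tends to

$$(1-\alpha)\varepsilon=(1-\alpha)\sqrt\lambda\,\lim_{m\to\infty}K/\sqrt m.$$

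Hence $c\ge(1-\alpha)\sqrt\lambda$. Now let $\lambda\uparrow L$.

*Step 3 (a subgroup with small scores).* For the second term we may assume $\ell<1$. Take $\lambda\in(\ell,1)$, let $\varepsilon$ be small, and put $S=\xi-X$. Given $N_m=i$, the weighted empirical distribution function at $t\in[0,1]$ tends to

$$\frac{i\varepsilon/\lambda+(1-\varepsilon)t}{i\varepsilon/\lambda+1-\varepsilon},$$

which is nondecreasing in $i$. The true coverage at $t$ is $\varepsilon+(1-\varepsilon)t$. For every $i\ge1$, the deficit at level $1-\alpha$ is thus asymptotically at least

$$\alpha\varepsilon\Big(\frac1\lambda-1\Big)=\alpha\,\frac{1-\lambda}{\sqrt\lambda}\,\lim_{m\to\infty}\frac K{\sqrt m}.$$

The event $\{N_m\ge1\}$ has limiting probability $1-e^{-\lambda}>\delta$. Letting $\lambda\downarrow\ell$ completes the proof. ∎
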